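\documentclass[11pt,a4paper]{article}

\usepackage{amssymb,amsmath,amsthm}
\usepackage{geometry}

\def\RR{{\bf R}}
\def\ZZ{{\bf Z}}
\def\G{\varGamma}

\numberwithin{equation}{section}
\newtheorem{Thm}{Theorem}[section]
\newtheorem{Prop}[Thm]{Proposition}
\newtheorem{Lem}[Thm]{Lemma}
\newtheorem{Cor}[Thm]{Corollary}

\title{Node-capacitated multiflows without terminals:\\
packing cycles by translation length}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Label the edges of a graph by automorphisms of a tree, and let the weight of a cycle be
the translation length of the product of its labels minus a nonnegative edge-cost.
We prove a min-max theorem for the maximum total weight of node-disjoint cycles and,
more generally, of integral packings of closed walks under node-capacities.
The optimum equals the least of a family of weighted matching bounds,
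indexed by tree-valued potentials on the edges.
For fractional packings we prove half-integrality and a duality with potentials on the nodes,
extending Hirai's theory of node-capacitated multiflows.
As a consequence, if the labels are words in a free group, then node-disjoint cycles of
maximum total cyclically reduced length can be found in deterministic polynomial time.
We also obtain a dichotomy for graphs drawn, with crossings allowed, on a fixed closed orientable hyperbolic surface.
Maximizing the total geometric intersection number of node-disjoint cycles with a fixed
system of closed geodesics is polynomial-time solvable if the system is simple, and NP-hard otherwise.
\end{abstract}

\section{Introduction}

Let $\G$ be a tree, possibly infinite and with vertices of infinite degree.
We regard its edges as unit segments and write $d$ for the resulting metric.
The {\em translation length} of an automorphism $g$ of $\G$ is the integer
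$\mu(g) := \min_{x \in \G} d(x,gx)$.
A {\em twisted network} $N = (V,E,c,a,\gamma)$ consists of a finite simple undirected graph $(V,E)$,
a positive integer capacity $c$ on the nodes, a cost $a: E \to \RR_+$,
and automorphisms $\gamma_{ij} = \gamma_{ji}^{-1}$ of $\G$ for the edges $ij$, called {\em labels}.
For a walk $W = (i_0,i_1,\ldots,i_l)$, put $\gamma_W := \gamma_{i_0i_1} \cdots \gamma_{i_{l-1}i_l}$.
If $W$ is closed, then $\mu(W) := \mu(\gamma_W)$ is independent of its starting node and direction.

A {\em multiflow} $f = ({\cal W},\lambda)$ is a finite set ${\cal W}$ of closed walks
with a function $\lambda: {\cal W} \to \RR_+$ such that
\[
\sum_{W \in {\cal W}} \lambda(W) \cdot (\mbox{number of visits of $W$ to $i$}) \leq c(i) \quad (i \in V).
\]
It is {\em integral} if $\lambda$ takes integer values, and {\em half-integral} if $2\lambda$ does.
Our problem is to maximize the {\em value}
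\[
v(f) := \sum_{W \in {\cal W}} \lambda(W) \bigl( \mu(W) - a(W) \bigr),
\]
where $a(W)$ is the total cost of the steps of $W$.
For $c = 1$, the integral problem asks for node-disjoint cycles of maximum total weight $\mu - a$.

This problem is suggested by the work of Hirai~\cite{H13,H15} on node-capacitated multiflows with terminals.
There each terminal $s$ is placed at a vertex $q_s$ of $\G$, and a path from $s$ to $t$ earns $d(q_s,q_t)$.
The dual problem assigns a point $q_i$ and a radius $r_i$ to each node, subject to
$d(q_i,q_j) \leq r_i + r_j + a(ij)$ on each edge.
This constraint compares only the two ends of an edge.
It therefore makes sense when every node has its own copy of $\G$
and the copies are identified along the edges by automorphisms.
The dual is then nontrivial even without terminals.
We ask which packing problem it is dual to, and whether that problem can be solved in integers.

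Much is known about the integral problem for paths.
Mader~\cite{Mader} found the min-max formula for openly disjoint paths between terminals.
Hirai and Pap~\cite{HP} treated edge-disjoint paths with tree-metric rewards and edge-costs,
Pap~\cite{Pap11} node-disjoint paths with such rewards,
and Yamaguchi~\cite{Y16} node-disjoint paths with costs, by weighted linear matroid parity~\cite{IK}.
Group labels occur in the packing of non-zero and non-returning paths~\cite{CGGGLS,Pap07}; see also~\cite{IY}.
In our language, these labels permute the leaves of a star.
They fix its center, so every cycle has $\mu = 0$.
We are concerned with labels that have no common fixed point, so that the value is carried by cycles.

Our first result is a pair of min-max formulas.
A {\em node-potential} $(q,r)$ assigns $q_i \in \G$ and $r_i \in \RR_+$ to each node $i$ so that
\begin{equation}\label{eqn:node}
d(q_i, \gamma_{ij} q_j) \leq r_i + r_j + a(ij) \quad (ij \in E).
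\end{equation}
An {\em edge-potential} $p$ assigns to each edge $ij$ two points of $\G$ related by $p_{ij} = \gamma_{ij} p_{ji}$.
We call $p_{ij}$ the {\em position} of the edge seen from $i$.
The {\em $p$-length} of a closed walk $W = (i_0,\ldots,i_l)$ is
\[
\ell_p(W) := \sum_{k=1}^{l} d(p_{i_k i_{k-1}}, p_{i_k i_{k+1}}) \quad (i_{l+1} := i_1).
\]
Let $v_p(f)$ be defined as $v(f)$, with $\ell_p$ in place of $\mu$.

\begin{Thm}\label{thm:minmax}
Let $N$ be a twisted network.
\begin{itemize}
\item[{\rm (1)}] With $f$ ranging over integral multiflows and $p$ over edge-potentials,
\[
\max_f v(f) = \min_p \max_f v_p(f).
\]
\item[{\rm (2)}] The maximum of $v(f)$ over all multiflows is attained by a half-integral multiflow,
and equals the minimum of $\sum_{i \in V} 2c(i) r_i$ over all node-potentials $(q,r)$.
\end{itemize}
\end{Thm}
The weight $\mu(W)$ depends on cancellations between labels that may be far apart on $W$,
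whereas $\ell_p(W)$ is a sum of local terms.
For fixed $p$, the inner maximum in (1) is a weighted matching problem (Lemma~\ref{lem:matching}).
The formula says that a single $p$ accounts for the cancellations in all integral multiflows at once.

Our second result is an algorithm.
Fix a vertex $o$ of $\G$.
A {\em length oracle} returns $d(o,uo)$ for a given word $u$ in the labels.
Let $M \geq 1$ be an integer with $d(o,\gamma_{ij} o) \leq M$ for all edges $ij$.

\begin{Thm}\label{thm:main}
Suppose that $a$ is integer-valued and that a length oracle is available.
Then an optimal integral multiflow and an optimal half-integral multiflow can be found
deterministically in time polynomial in $\sum_{i} c(i)$, $M$, and the bit-length of $a$.
\end{Thm}
The bound is pseudo-polynomial in the capacities and in $M$, and we do not try to optimize its degree.
It is polynomial in the input size in both applications below.

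\paragraph{Application 1: Free groups.}
A free group acts on its Cayley tree, and $\mu(g)$ is the length of $g$ after cyclic reduction.
The length oracle is free reduction.
\begin{Cor}\label{cor:free}
Given a graph with nonnegative integer edge-costs, whose edges are labeled by explicitly written words in a free group,
one can find in polynomial time node-disjoint cycles maximizing the total cyclically reduced length minus the total cost.
\end{Cor}
This problem contains Mader's.
Given terminals placed at elements $q_s$ of a free group, give all edges the trivial label.
Join each pair $s,t$ of terminals by a new path of cost $1$ and label $q_s y_{st} q_t^{-1}$, where $y_{st}$ is a new generator.
A cycle through new paths then has weight $\sum_P (d(q_{s_P},q_{t_P}) - a(P))$,
where $P$ runs over its pieces in the old graph and $s_P,t_P$ are their ends.
In contrast, the problem is NP-hard for the word length of the free abelian group $\ZZ^2$ (Section~\ref{sec:hard}).

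\paragraph{Application 2: Curves on surfaces.}
Fix a closed orientable hyperbolic surface $\varSigma$ and a finite set $\varLambda$ of primitive closed geodesics on it.
Call $\varLambda$ {\em simple} if its members are simple and pairwise disjoint.
Consider a graph drawn on $\varSigma$, with crossings allowed,
and given by edge labels that are words in fixed generators of $\pi_1(\varSigma)$.
For a cycle $C$, the {\em geometric intersection number} $i(C,\varLambda)$ is
the least number of crossings with $\varLambda$ of a closed curve freely homotopic to $C$ and in general position.
\begin{Thm}\label{thm:surface}
Finding node-disjoint cycles that maximize $\sum_C i(C,\varLambda)$
is solvable in polynomial time if $\varLambda$ is simple, and is NP-hard otherwise.
\end{Thm}
Schrijver~\cite{S91} characterized the existence of disjoint cycles with prescribed homotopy classes in an embedded graph.
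Here the classes are not prescribed and the graph need not be embedded.

\paragraph{Outline.}
Section~\ref{sec:pre} collects the facts that we use.
In Section~\ref{sec:duality} we prove Theorem~\ref{thm:minmax}.
For (1), we fix the positions of the edges one at a time.
If no position of the next edge preserves the optimum, then two packings pull this edge in different directions,
and an alternating path between them contradicts the induction hypothesis.
Bounding a packing problem by a family of matching problems is an idea present in
Schrijver's proof of Mader's theorem~\cite{S01} and in Pap's formula for non-returning paths~\cite{Pap07}.
Part (2) follows from (1) and the submodular extension of~\cite{H15}.
Its half-integrality has relatives in group theory, where one step or two steps through a node suffice to detect displacement:
Serre's lemma~\cite{Serre}, its quantitative form in~\cite{BF},
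and White's theorem on maximally stretched loops~\cite{FM}.

In Section~\ref{sec:algo} we prove Theorem~\ref{thm:main}.
The tree is too large to search, so we search for the local lengths $d(p_{ij},p_{ij'})$ instead,
and recover $p$ from them by intersecting balls.
For actions arising from ${\rm SL}_2$ over a valued field,
quaternionic determinants (see~\cite{Kenyon}) suggest a randomized algebraic approach.
Our argument needs no linear representation.
Section~\ref{sec:hard} contains the hardness results and the proof of Theorem~\ref{thm:surface}.

\section{Preliminaries}\label{sec:pre}

\paragraph{Notation.}
Let $n := |V|$ and $m := |E| \geq 1$.
The segment between $x,y \in \G$ is $[x,y]$, and the closed ball with center $x$ and radius $r$ is $B(x,r)$.
A {\em subtree} is a nonempty closed connected subset of $\G$.
A {\em turn} at a node $i$ is an unordered pair $\tau = \{ij,ij'\}$ of edges at $i$, where $j = j'$ is allowed.
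It is {\em proper} if $j \neq j'$.
We write $\ell_p(\tau) := d(p_{ij},p_{ij'})$.

If $P$ is a walk from $i$ to $j$, then a point $x$ seen from $j$ is {\em seen from $i$ along $P$} as $\gamma_P x$.
Seen from the start of a closed walk $W$, the positions of its successive edges form a sequence
$x_0,x_1,\ldots,x_l = \gamma_W x_0$ with $\sum_k d(x_{k-1},x_k) = \ell_p(W)$.
Hence
\begin{equation}\label{eqn:weak}
\ell_p(W) \geq d(x_0,\gamma_W x_0) \geq \mu(W).
\end{equation}

\subsection{Trees}
We use four standard facts; see~\cite{CM,Serre} for (t3) and~\cite[Theorem 6.3]{Sturm} for (t4).
\begin{itemize}
\item[(t1)] Finitely many pairwise intersecting subtrees have a common point.
\item[(t2)] For any four points,
$d(x,x') + d(y,y') \leq \max \{ d(x,y) + d(x',y'),\ d(x,y') + d(x',y) \}$.
\item[(t3)] For an automorphism $g$, the set $L(g) := \{ x \mid d(x,gx) = \mu(g) \}$ is a subtree, and
$d(x,gx) = \mu(g) + 2d(x,L(g))$ for all $x$.
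If $x \notin L(g)$, then $gx$, $g^{-1}x$, and $L(g)$ lie in one component of $\G - x$.
If $\mu(g) > 0$, then $L(g)$ is a line, the {\em axis}, and $g$ translates it by $\mu(g)$.
\item[(t4)] A random point $X$ of $\G$ with finitely many values has a {\em barycenter} $b(X)$.
It depends only on the distribution of $X$, commutes with automorphisms, and satisfies
$d(b(X),b(Y)) \leq {\bf E}\, d(X,Y)$.
\end{itemize}

\subsection{Submodular extension}
For an integer $b \geq 0$, let ${\cal D}_b$ be the set of $z \in \RR_+^3$ such that
$z_1 + z_2 + z_3 \leq 2b$ and each coordinate is at most the sum of the other two.
The following is shown in \cite[Lemmas 2.3--2.5 and the proof of Lemma 2.3]{H15},
where the function $\varDelta_b^*$ is credited to Iwamasa.

\begin{Lem}[\cite{H15}]\label{lem:ext}
There is an integer-valued submodular function $\varDelta_b^*$ on the set $\{1,2,3\} \times \{+,-\}$,
zero on the empty set and on the whole set, whose base polyhedron ${\cal B}_b$ has two properties:
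$z \in {\cal D}_b$ implies $(z,-z) \in {\cal B}_b$,
and $(y^+,y^-) \in {\cal B}_b$ implies $(y^+ - y^-)/2 \in {\cal D}_b$.
\end{Lem}

The double covering argument of~\cite{H15} gives the next consequence.

\begin{Lem}\label{lem:support}
In a loopless multigraph on $V$, let the edges at each node $i$ be divided into three classes
$\delta_1(i),\delta_2(i),\delta_3(i)$, possibly empty.
Let $Q$ be the polytope of nonnegative edge-weights $\zeta$ with
$(\zeta(\delta_k(i)))_{k=1,2,3} \in {\cal D}_{c(i)}$ for all $i$.
Every linear function on $Q$ has a half-integral maximizer whose total weight at each node is an integer.
\end{Lem}
\begin{proof}
Replace each edge $e \in \delta_k(i) \cap \delta_{k'}(j)$ by arcs $i_k^- j_{k'}^+$ and $j_{k'}^- i_k^+$.
Consider nonnegative flows $\varphi$ whose excess on the six nodes $i_k^{\pm}$ lies in ${\cal B}_{c(i)}$ for each $i$.
Let $\zeta_\varphi(e)$ be the average of $\varphi$ on the two arcs of $e$.
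By Lemma~\ref{lem:ext}, the map $\varphi \mapsto \zeta_\varphi$ sends this submodular flow polytope onto $Q$.
The former polytope is integral~\cite{EG}.
The six excesses at $i$ sum to zero, so the total weight of $\zeta_\varphi$ at $i$ equals
the flow into $i_1^+,i_2^+,i_3^+$.
This is an integer when $\varphi$ is integral.
\end{proof}

\section{Duality}\label{sec:duality}

The two parts of Theorem~\ref{thm:minmax} describe different optima.
Take $c=1$, $a=0$, and two triangles sharing one node,
whose label products $g,h$ at that node have fixed sets at distance $D > 0$.
Both cycles have $\mu = 0$, so the integral optimum is $0$.
The figure-eight walk has $\mu(gh) = 2D$, and half a unit on it has value $D$.

\subsection{Integral multiflows}\label{subsec:integral}
We first assume $c = 1$.
A {\em packing} is an edge set $C$ in which every node has degree $0$ or $2$.
Let $\ell_p(C)$ be the total $p$-length of its cycles.
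A closed walk with two steps has $\mu = \ell_p = 0$, so only packings need to be considered.

For the induction we prescribe the positions of some edges, which we call {\em pinned}.
An edge-potential is {\em admissible} if it agrees with the pins.
Define
\[
w(C) := \min \{ \ell_p(C) \mid \mbox{$p$ admissible} \} - a(C).
\]
A packing is {\em optimal} if it maximizes $w$.
An admissible $p$ is {\em taut} on $C$ if it attains the minimum above.

Cut the cycles of $C$ at the midpoints of their pinned edges, and call the pieces {\em strands}.
The two ends of a strand may lie on the same pinned edge.
A cycle without pinned edges is {\em free}.
The minimization separates over strands and free cycles.
\begin{itemize}
\item[(s1)] Let $x,y$ be the ends of a strand, that is, the positions of its pinned edges seen from one of its nodes along the strand.
The least $p$-length of the strand is $d(x,y)$.
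If it is attained, then the positions of the edges of the strand lie on $[x,y]$ in their order.
\item[(s2)] Let $g$ be the label product of a free cycle. The least $p$-length of the cycle is $\mu(g)$.
If it is attained and $\mu(g) > 0$, then the positions of the edges lie on the axis $L(g)$ and advance weakly in the direction of translation.
\end{itemize}
Both statements follow from the triangle inequality.
For (s2), apply (\ref{eqn:weak}) with each starting edge; the choice $x_0 = \cdots = x_{l-1} \in L(g)$ gives equality.

\begin{Prop}\label{prop:pin}
For any pins and any cost $a \geq 0$, there is an admissible $p$ such that
$\ell_p(C) - a(C) \leq \max w$ for every packing $C$.
\end{Prop}

The proof rests on an exchange lemma.
Let packings $C_1,C_2$ contain a pinned edge $e = uv$.
Follow the strand of $C_k$ that starts at $e$ and continues through $u$, and let $x_k$ be its far end seen from $u$.
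We say that $C_1$ and $C_2$ {\em diverge at $u$} if $x_1$ and $x_2$ lie in different components of $\G - p_{uv}$.

\begin{Lem}\label{lem:exchange}
Fix the pins, and suppose that Proposition~\ref{prop:pin} holds for these pins and all nonnegative costs.
Let $a > 0$.
Suppose that there are exactly two optimal packings $C_1,C_2$, and that both contain the pinned edge $e = uv$.
Then $C_1$ and $C_2$ do not diverge at both $u$ and $v$.
\end{Lem}
We postpone its proof to the end of this subsection.

\begin{proof}[Proof of Proposition~\ref{prop:pin}]
We use induction on the number of unpinned edges. If there is none, the claim is trivial.
Let $e = uv$ be unpinned, and put $\omega := \max w$.
Let $w_q$ be the function $w$ after the additional pin $p_{uv} = q$.
By induction it suffices to find $q$ with $\max w_q \leq \omega$.

For a packing $C$, define a subtree $L_C$, with all points seen from $u$.
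If $e \notin C$, let $L_C := \G$.
If $e$ lies on a strand with ends $x,y$, let $L_C := [x,y]$.
If $e$ lies on a free cycle with label product $g$, let $L_C := L(g)$.
By (s1), (s2), and (t3),
\begin{equation}\label{eqn:wq}
w_q(C) = w(C) + 2d(q,L_C).
\end{equation}
Thus we need a common point of the subtrees $K_C := \{ q \mid w_q(C) \leq \omega \} \supseteq L_C$.
By (t1), one exists if and only if
\[
w(C) + w(C') + 2d(L_C,L_{C'}) \leq 2\omega \quad (\mbox{all packings $C,C'$}).
\]
Both sides are continuous in $a$, so we may assume $a > 0$.

Choose $q$ minimizing $\max w_q$.
A minimizer exists, because projecting $q$ onto a compact subtree that meets every $L_C$ increases no $d(q,L_C)$.
Suppose that $\max w_q > \omega$.
By (\ref{eqn:wq}), every maximizer $C$ of $w_q$ contains $e$ and has $q \notin L_C$.
Call the component of $\G - q$ containing $L_C$ the {\em direction} of $C$.
At least two directions occur, since otherwise a small move of $q$ would decrease $\max w_q$.

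The incidence vectors of the maximizers are the vertices of a polytope, and the graph of this polytope is connected.
Hence two maximizers $C_1,C_2$ with different directions are adjacent in it.
A small perturbation of $a$ keeps $a > 0$ and makes $C_1,C_2$ the only maximizers of $w_q$.
After $e$ is pinned, the far ends of the strands of $C_k$ on the two sides of $e$ are either $x,y$ or $gq,g^{-1}q$.
In both cases they lie in the direction of $C_k$.
So $C_1$ and $C_2$ diverge at both $u$ and $v$.
This contradicts Lemma~\ref{lem:exchange}, whose hypothesis holds by induction.
\end{proof}

The same proof locates an optimal edge-potential, as needed for the algorithm.

\begin{Lem}\label{lem:range}
Let $R := m(n+1)M$.
If there are no pins, then $p$ in Proposition~\ref{prop:pin} can be chosen with $d(o,p_{ij}) \leq R$ for all $i,j$.
\end{Lem}
\begin{proof}
Pin the edges one by one as above.
Suppose that all positions pinned so far lie in $B(o,\rho)$.
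The ball $B(o,\rho + nM)$ meets every $L_C$:
it contains the ends of the strand in the case of a strand,
and $d(o,L(g)) \leq d(o,go) \leq nM$ in the case of a free cycle.
By (t1) this ball contains a common point $q$ of the $K_C$.
Then $q$ and $\gamma_{vu} q$ lie in $B(o,\rho + (n+1)M)$.
\end{proof}

\paragraph{Proof of Theorem~\ref{thm:minmax} (1).}
The inequality $\leq$ follows from (\ref{eqn:weak}).
For the converse, replace each node $i$ by $c(i)$ copies of capacity one.
For each edge $ij$, join all copies of $i$ to all copies of $j$, keeping the label and the cost.
Every packing of this network $N'$ projects to an integral multiflow of $N$ with the same value.
Every integral multiflow of $N$ lifts to a packing of $N'$, after its walks with two steps are discarded.
So both networks have the same integral optimum $\omega$.

Apply Proposition~\ref{prop:pin} to $N'$ without pins, and obtain $p'$.
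Let $p_{ij}$ be the barycenter of $p'_{i'j'}$, where $i'$ and $j'$ are independent uniform copies of $i$ and $j$.
By (t4), $p$ is an edge-potential of $N$.
Let $f$ be an integral multiflow with lift $C$, and let $\sigma$ permute the copies of each node uniformly and independently.
Applying (t4) to each turn gives
\[
v_p(f) \leq {\bf E} \left[ \ell_{p'}(\sigma C) - a(\sigma C) \right] \leq \omega. \eqno{\Box}
\]

\paragraph{Proof of Lemma~\ref{lem:exchange}.}
Put $\omega := w(C_1) = w(C_2)$, and suppose that $C_1,C_2$ diverge at both $u$ and $v$.

{\em Step 1: a potential for each other packing.}
Let $C \neq C_1,C_2$ be a packing.
Three distinct $0$-$1$ vectors are not collinear, so there is $b \in \RR^E$ with $b(C) < b(C_1) = b(C_2)$.
For small $\epsilon > 0$, the cost $a + \epsilon b$ is positive and $C_1,C_2$ remain optimal.
Proposition~\ref{prop:pin} for this cost gives an admissible $p^C$ that is taut on $C_1$ and $C_2$ and satisfies
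\begin{equation}\label{eqn:strict}
\ell_{p^C}(C) - a(C) \leq \omega + \epsilon (b(C) - b(C_1)) < \omega.
\end{equation}
Let $\varPi$ be the finite set of these $p^C$. It is nonempty, since $C = \emptyset$ qualifies.

{\em Step 2: configurations.}
Take the disjoint union of $C_1$ and $C_2$, so that common edges are doubled, and let $H$ be its set of half-edges.
We identify $C_k$ with its half-edges.
For a half-edge $h$ of $ij$ at $i$, put $p(h) := p_{ij}$ and $a(h) := a(ij)/2$.
The two halves of an edge are {\em linked}, except on the two copies of $e$.
Denote the halves of $e$ in $C_k$ by $u_k$ and $v_k$.

A {\em configuration} is a set $D \subseteq H$ that is closed under links and has $0$ or $2$ members at each node.
Let $D^\circ$ be the set of edges $ij \in E$ such that $D$ contains exactly one half-edge of $ij$ at $i$.
This condition is symmetric in $i$ and $j$.
For $ij \neq e$ this follows from the links, and for $e$ it follows because $|D|$ is even.
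The set $D^\circ$ is a packing, and its turns are the proper turns of $D$.

{\em Step 3: a lower bound valid for all of $\varPi$.}
We attach a point $\xi(h)$ to each half-edge $h \in C_k$, say of the edge $ij$ at $i$.
\begin{itemize}
\item If $ij$ is pinned, then $\xi(h) := p_{ij}$.
\item If $ij$ is unpinned and lies on a strand of $C_k$, then $\xi(h)$ is the end of the strand reached by leaving $i$ along $ij$, seen from $i$.
\item If $ij$ lies on a free cycle of $C_k$, let $g$ be the label product of the cycle, starting from $i$ along $ij$.
Then $\mu(g) > 0$, since otherwise deleting the cycle would increase $w$.
By (s2), $p(h) \in L(g)$ for all $p \in \varPi$.
Let $\xi(h)$ be a point of $L(g)$ ahead of all these points.
\end{itemize}
By (s1) and (s2), every $p \in \varPi$ has two properties.
\begin{itemize}
\item[(x1)] If $h,\bar h$ are the halves at $i,j$ of an edge of $C_k$, then $p(h) \in [\xi(h), \gamma_{ij}\xi(\bar h)]$.
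\item[(x2)] If $\{h,h'\}$ is a turn of $C_k$, then $\xi(h),p(h),p(h'),\xi(h')$ lie on a segment in this order.
\end{itemize}
For a configuration $D$, define
\[
\theta(D) := \sum_{\{h,h'\}: \mbox{\scriptsize\ turn of } D} d(\xi(h),\xi(h'))
- \sum_{h \in D} \bigl( d(p(h),\xi(h)) + a(h) \bigr).
\]
This number is the same for all $p \in \varPi$.
Indeed, by (x1) the distances $d(p(h),\xi(h))$ of two linked half-edges have a constant sum,
and those of the four halves of $e$ vanish.
By (x2), $\theta(C_1) = \theta(C_2) = \omega$.
By the triangle inequality and $a \geq 0$, we have
$\theta(D) \leq \ell_p(D^\circ) - a(D^\circ)$ for all $p \in \varPi$.
Together with (\ref{eqn:strict}), this gives
\begin{equation}\label{eqn:theta}
\theta(D) \leq \omega, \quad \mbox{with equality only if $D^\circ \in \{C_1,C_2\}$.}
\end{equation}

{\em Step 4: an alternating path.}
We divide the half-edges at each node into {\em couples}.
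If there are two, they form a couple.
If there are four, then by (t2) we can name them $h_1,h_1' \in C_1$ and $h_2,h_2' \in C_2$ so that
\begin{equation}\label{eqn:couple}
d(\xi(h_1),\xi(h_2')) + d(\xi(h_1'),\xi(h_2)) \geq d(\xi(h_1),\xi(h_1')) + d(\xi(h_2),\xi(h_2')).
\end{equation}
The couples are then $\{h_1,h_2\}$ and $\{h_1',h_2'\}$.

Near $e$ we make a particular choice.
Follow the strands of $C_1$ and $C_2$ from $e$ through $u$.
Their far ends $x_1,x_2$ differ, so the strands cannot reach a pinned edge together.
They therefore share nodes $u = i_0,i_1,\ldots,i_t$, joined by unpinned edges,
and leave $i_t$ by two different edges. These two edges belong to $C_1 \triangle C_2$.
At each shared node, the two backward half-edges have $\xi = p_{uv}$,
and the two forward half-edges have $\xi = x_1$ and $\xi = x_2$, all seen from $u$.
Couple the backward half-edge of each packing with the forward half-edge of the other.
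Then (\ref{eqn:couple}) reads
\[
0 + d(x_1,x_2) \geq d(p_{uv},x_1) + d(p_{uv},x_2),
\]
which holds because $C_1,C_2$ diverge at $u$.
Make the same choice on the side of $v$.
The two lists of shared nodes are disjoint, since otherwise the whole cycle of $C_1$ through $e$ would belong to $C_2$.

Links and couples form a graph on $H$ in which $u_1,u_2,v_1,v_2$ have degree one and all other half-edges have degree two.
Let $Z$ and $Z'$ be its paths starting at $u_1$ and at $v_1$.
By our choice of couples, $Z$ runs through $i_0,\ldots,i_t$ and then contains an edge $e' \in C_1 \triangle C_2$.
Likewise $Z'$ contains an edge $e'' \in C_1 \triangle C_2$.

The sets $D_1 := C_1 \triangle Z$ and $D_2 := C_2 \triangle Z$ are configurations that partition $H$.
By (\ref{eqn:couple}),
\[
\theta(D_1) + \theta(D_2) \geq \theta(C_1) + \theta(C_2) = 2\omega.
\]
Hence $D_1^\circ \in \{C_1,C_2\}$ by (\ref{eqn:theta}).
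If $Z$ ends at $v_1$ or $v_2$, then $D_1$ contains neither $u_1$ nor $u_2$.
So $e \notin D_1^\circ$, a contradiction.
If $Z$ ends at $u_2$, then $Z$ and $Z'$ are disjoint.
So $D_1^\circ$ differs from $C_1$ at $e'$ and from $C_2$ at $e''$, again a contradiction.
\hfill $\Box$

\subsection{Fractional multiflows}
Fix an edge-potential $p$.
For a nonnegative vector $x$ on all turns, let $x[i,j]$ be the total weight of the turns at $i$ that contain $ij$,
where $\{ij,ij\}$ counts twice.
Consider the linear program
\begin{eqnarray}
\mbox{Maximize} && \sum_{\tau} \ell_p(\tau) x(\tau) - \sum_{e \in E} a(e) \zeta(e) \nonumber \\
\mbox{subject to} && x[i,j] = x[j,i] = \zeta(ij) \quad (ij \in E), \label{eqn:LP} \\
&& \sum_{\tau \mbox{\scriptsize\ at } i} x(\tau) \leq c(i) \quad (i \in V), \qquad x \geq 0. \nonumber
\end{eqnarray}
If a feasible $x$ is integral, then gluing its turns along each edge, in any way,
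gives an integral multiflow $f$ for which $v_p(f)$ is the objective value.

\begin{Lem}\label{lem:half}
The program {\rm (\ref{eqn:LP})} has a half-integral optimal solution.
\end{Lem}
\begin{proof}
Let $(x,\zeta)$ be optimal.
Replace each edge $e$ by two parallel copies, each with the position and cost of $e$ and with weight $\zeta(e)/2$.
For each node $i$, realize the distances between the positions of the copies at $i$ in a finite tree $T_i$
with nonnegative edge-lengths, whose inner vertices have degree three and in which the copies are distinct leaves.
Add leaves of weight zero if necessary, so that $T_i$ has an inner vertex.

No leaf carries more than half of the weight at $i$.
By moving toward a branch with more than half of the weight as long as there is one,
we reach an inner vertex $z_i$ at which no branch has more than half.
The three branches at $z_i$ define classes $\delta_k(i)$, and our weights belong to the polytope $Q$ of Lemma~\ref{lem:support}.
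Let $\rho_i(e)$ be the distance in $T_i$ from $z_i$ to the leaf $e$.
By the triangle inequality, the optimum of (\ref{eqn:LP}) is at most the maximum over $\zeta' \in Q$ of
\begin{equation}\label{eqn:linear}
\sum_{e = ij} \zeta'(e) \bigl( \rho_i(e) + \rho_j(e) - a(e) \bigr),
\end{equation}
where the sum is over all copies.

Take a maximizer $\zeta'$ as in Lemma~\ref{lem:support}.
At node $i$, the integers $n_k := 2\zeta'(\delta_k(i))$ satisfy the triangle inequalities and have an even sum, at most $4c(i)$.
Pair up the units of $2\zeta'$ at $i$, with $(n_1 + n_2 - n_3)/2$ pairs between classes 1 and 2, and similarly for the other classes.
Each pair $\{e,e'\}$ gives a turn of length $\rho_i(e) + \rho_i(e')$.
Giving each pair the weight $1/2$ yields a feasible solution of (\ref{eqn:LP}) with value (\ref{eqn:linear}).
\end{proof}

\paragraph{Proof of Theorem~\ref{thm:minmax} (2).}
Let $(q,r)$ be a node-potential.
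Summing (\ref{eqn:node}) along a closed walk $W$ shows that $\mu(W) - a(W)$ is at most the sum of $2r_i$ over the visits of $W$.
Hence $v(f) \leq \sum_i 2c(i) r_i$ for every multiflow $f$.

Let $\omega$ be the integral optimum for the capacity $2c$, and let $p$ be an edge-potential attaining it in part (1).
Then $N$ has a half-integral multiflow of value $\omega/2$.
By Lemma~\ref{lem:half}, the optimum of (\ref{eqn:LP}) for this $p$ is at most $\omega/2$.
LP duality gives $r_i \geq 0$ and reals $\beta_{ij}$ with
$\sum_i 2c(i) r_i \leq \omega/2$, $\beta_{ij} + \beta_{ji} = a(ij)$, and
\[
d(p_{ij},p_{ij'}) \leq (r_i + \beta_{ij}) + (r_i + \beta_{ij'}) \quad (\mbox{all turns $\{ij,ij'\}$}).
\]
The case $j = j'$ shows that $r_i + \beta_{ij} \geq 0$.
By (t1), the balls $B(p_{ij}, r_i + \beta_{ij})$ for the edges at $i$ have a common point $q_i$.
Then $d(q_i,\gamma_{ij} q_j) \leq d(q_i,p_{ij}) + d(p_{ji},q_j) \leq r_i + r_j + a(ij)$.
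So $(q,r)$ is a node-potential of value at most $\omega/2$.
\hfill $\Box$

\section{Algorithm}\label{sec:algo}

Until the proof of Theorem~\ref{thm:main}, we assume that $c = 1$ and that $a$ is integral.
The optimum $\omega$ is then an integer between $0$ and $nM$.
Let ${\cal T}$ be the set of proper turns.
Fix, for the analysis only, an edge-potential $p^*$ as in Lemma~\ref{lem:range},
and let $\ell^* \in [0,2R]^{\cal T}$ be its vector of turn lengths.

\paragraph{Computing in the tree.}
Write $|u| := d(o,uo)$.
We represent a point by a pair $(u,t)$, meaning the point of $[o,uo]$ at distance $t$ from $o$.
The distance between $(u,t)$ and $(u',t')$ is
\[
t + t' - 2 \min \{ t,\ t',\ (|u| + |u'| - |u^{-1}u'|)/2 \},
\]
and every point between them has the form $(u,\cdot)$ or $(u',\cdot)$.
The image of $(u,t)$ under a label $\gamma$ lies between $\gamma o$ and $\gamma u o$, at distance $t$ from the former.
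Thus the oracle lets us compute distances, points on segments, and images under labels.
Each operation increases the maximum word length by at most one.

\subsection{Two subroutines}

\begin{Lem}\label{lem:matching}
Given an edge-potential $p$ with rational turn lengths,
a packing maximizing $\ell_p(C) - a(C)$ can be found in polynomial time by weighted matching.
\end{Lem}
\begin{proof}
For each node $i$, build the finite tree spanned by the points $p_{ij}$,
with these points and the branch points as its vertices, and choose a root.
We use the following $0$-$1$ variables.
Each edge $ij \in E$ has a variable with reward $-a(ij)$.
It supplies one unit at $p_{ij}$ in the tree of $i$, and one unit at $p_{ji}$ in the tree of $j$.
Each tree edge, of length $l$ say, has two variables with rewards $l$ and $-l$.
Each of them carries one unit toward the root.
Each root has a variable that absorbs two units.
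We impose flow conservation at all tree vertices.

The feasible choices of edges of $E$ are exactly the packings.
Suppose that $ij$ and $ij'$ are chosen.
The tree edges between $p_{ij}$ and $p_{ij'}$ carry one unit and earn at best their length.
All other tree edges carry zero or two units and earn nothing.
So the best reward for a packing $C$ is $\ell_p(C) - a(C)$.
In each column of the constraint matrix, the absolute values sum to at most two.
Such an integer program reduces to weighted matching~\cite{EJ}; see~\cite[Chapter 36]{SchrijverBook}.
\end{proof}

The second subroutine tries to realize prescribed turn lengths.
It is a propagation procedure in the spirit of Schrijver's algorithm for cohomology feasibility~\cite{S94}.
Put $\epsilon := 1/(4n)$ and $K := 4mR/\epsilon + 1$.

\begin{description}
\item[Algorithm 1:] Ball propagation.
\item[Input:] A vector $y \in (\epsilon \ZZ_+)^{\cal T}$.
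\item[Output:] An edge-potential $p$ with $\ell_p \leq y$ on ${\cal T}$, or failure.
\item[Step 0:] Orient each edge $ij$ arbitrarily.
Let $p_{ij} \leftarrow o$, $p_{ji} \leftarrow \gamma_{ji} o$, and $r(ij) \leftarrow R$.
The {\em ball} of the edge, seen from $i$, is $B(p_{ij},r(ij))$.
\item[Step 1:] If $\ell_p \leq y$, then output $p$.
Otherwise choose $\tau = \{ij,ij'\}$ with $D := \ell_p(\tau) > y(\tau)$, named so that $r(ij) \geq r(ij')$.
Put $s := r(ij)$ and $s' := r(ij') + y(\tau)$.
\item[Step 2:] If $D > s + s'$, then report failure.
If $D \leq s - s'$, let $(p_{ij}, r(ij)) \leftarrow (p_{ij'},s')$.
Otherwise put $t := (s + s' - D)/2$, move $p_{ij}$ toward $p_{ij'}$ by $s - t$, and let $r(ij) \leftarrow t$.
Let $p_{ji} \leftarrow \gamma_{ji} p_{ij}$, and go to step 1.
\end{description}

\begin{Lem}\label{lem:balls}
Algorithm 1 stops after at most $2mR/\epsilon$ updates.
If it fails, then one can find in polynomial time a nonzero vector $\chi \in \ZZ_+^{\cal T}$ with
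$\|\chi\|_1 \leq K$ and $\chi^\top y < \chi^\top \ell^*$.
\end{Lem}
\begin{proof}
In step 2 we have $D > y(\tau) \geq s' - s$ and $D > 0$, so each update decreases the radius.
The new ball is $B(p_{ij},s) \cap B(p_{ij'},s')$, and failure means that this intersection is empty.
To see this in the last case of step 2, consider a point at distance $h$ from $[p_{ij},p_{ij'}]$
whose projection is at distance $x$ from $p_{ij}$.
The conditions $h + x \leq s$ and $h + D - x \leq s'$ together say that $h + |x - (s-t)| \leq t$.

Subdivide $\G$ into segments of length $\epsilon$.
We claim that each ball either has its center at a subdivision vertex and its radius in $\epsilon \ZZ$,
or has its center at the midpoint of a segment and its radius in $\epsilon(\ZZ + 1/2)$.
This is the parity condition on potentials in~\cite{H15}.
If it holds before an update, then $s + s' - D \in \epsilon \ZZ$, so $t \in (\epsilon/2)\ZZ$.
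Moving the center by $s-t$ and decreasing the radius by the same amount preserves the condition.
The update to $(p_{ij'},s')$ also preserves it.
Hence each update decreases a radius by at least $\epsilon/2$, which gives the bound.

Suppose that the algorithm fails.
A {\em chain} is a sequence $P$ of edges in which consecutive edges form a proper turn.
Points are transported along a chain by the labels, and $y(P)$ denotes the sum of $y$ over its turns.
We maintain a chain $P$ and balls $A,A'$, held at some time by its first and last edge,
whose distance along $P$ exceeds $y(P)$.
The failing turn provides the first such chain.

Suppose that $A$ is not an initial ball.
Then $A = A_1 \cap A_2^+$, where $A_1$ is the previous ball of the same edge,
$A_2$ is an older ball of an edge that forms a turn $\tau$ with it,
and $A_2^+$ is $A_2$ enlarged by $y(\tau)$.
The ball $A'$ enlarged by $y(P)$ misses $A$.
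By (t1) it misses $A_1$ or $A_2^+$.
In the first case, replace $A$ by $A_1$.
In the second, extend $P$ by $\tau$ and replace $A$ by $A_2$.
Treat $A'$ in the same way.

Each replacement passes to an older ball.
So we end with a chain of at most $K$ turns and two initial balls.
These balls contain the positions given by $p^*$, so their distance along $P$ is at most $\ell^*(P)$.
Thus $y(P) < \ell^*(P)$, and we let $\chi$ count the turns of $P$.
\end{proof}

\subsection{Searching for the turn lengths}
We combine the subroutines by the relaxation method for linear inequalities~\cite{Agmon}.
Put $\eta := \epsilon/K^2$.

\begin{description}
\item[Algorithm 2:] Threshold test.
\item[Input:] An integer $T$.
\item[Output:] ``Yes'' if $\omega \leq T$, and ``no'' otherwise.
\item[Step 0:] Let $z \leftarrow 0 \in \RR^{\cal T}$.
Repeat steps 1 and 2 for $4R^2 |{\cal T}| K^2/\epsilon^2 + 1$ rounds.
If no round answers yes, answer no.
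\item[Step 1:] Let $y(\tau) := \epsilon ( \lceil z(\tau)/\epsilon \rceil + 1)$, and run Algorithm 1.
If it fails, take $\chi$ from Lemma~\ref{lem:balls}, let $z \leftarrow z + \eta \chi$, and end the round.
\item[Step 2:] For the output $p$, find a packing $C$ maximizing $\ell_p(C) - a(C)$.
If this maximum is less than $T+1$, answer yes.
Otherwise let $\chi$ be the incidence vector of the turns of $C$, and let $z \leftarrow \max \{ z - \eta \chi, 0 \}$.
\end{description}

\begin{Prop}\label{prop:test}
Algorithm 2 is correct, and runs in time polynomial in $n$, $M$, and the bit-lengths of $a$ and $T$.
\end{Prop}
\begin{proof}
If the answer is yes, then $\omega < T+1$ by (\ref{eqn:weak}), and so $\omega \leq T$.

Conversely, suppose that $\omega \leq T$.
Note that $z + \epsilon \leq y \leq z + 2\epsilon$ in each coordinate.
At an update in step 1, we have $\chi^\top(\ell^* - z) > \chi^\top(y - z) \geq \epsilon$.
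At an update in step 2, the packing $C$ has at most $n$ turns, and hence
\[
\chi^\top z \geq \chi^\top y - 2n\epsilon \geq \ell_p(C) - 1/2 \geq T + a(C) + 1/2.
\]
On the other hand, $\chi^\top \ell^* \leq \omega + a(C) \leq T + a(C)$ by the choice of $p^*$.
So $\chi^\top(z - \ell^*) \geq \epsilon$.
In both cases $\|\chi\|_2 \leq K$, and truncation at zero does not move $z$ away from $\ell^* \geq 0$.
Each update therefore decreases $\|z - \ell^*\|_2^2$ by at least $2\eta\epsilon - \eta^2 K^2 = \epsilon^2/K^2$.
Initially this quantity is at most $4R^2|{\cal T}|$, so some round answers yes.

All entries of $z$ are polynomially bounded multiples of $\eta$.
Each run of Algorithm 1 starts afresh, so the words given to the oracle have length $O(K)$.
The time bound follows from Lemmas~\ref{lem:matching} and~\ref{lem:balls}.
\end{proof}

\paragraph{Proof of Theorem~\ref{thm:main}.}
For $c = 1$, compute $\omega$ by running Algorithm 2 for $T = 0,1,\ldots,nM$.
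Then examine the edges one by one, and delete an edge whenever its deletion preserves the optimum.
Every remaining edge lies in every optimal packing of the remaining graph.
So the remaining edges form an optimal packing.
For general $c$, apply this to the network $N'$ from the proof of Theorem~\ref{thm:minmax} (1).
For a half-integral optimum, solve the integral problem for $2c$ and halve the solution.
\hfill $\Box$

\section{Hardness and curves on surfaces}\label{sec:hard}

Let a group act by isometries on a pseudometric space $(X,d)$, and put $\mu(g) := \lim_{k \to \infty} d(x,g^k x)/k$.
This number is independent of $x$, invariant under conjugation and inversion, and at most $d(x,gx)$.
On a tree it agrees with the earlier definition.

\begin{Prop}\label{prop:hard}
Suppose that there are a point $x \in X$ and group elements $g,h$ with
\begin{equation}\label{eqn:cross}
d(x,gx) = \mu(g) > 0, \quad d(x,hx) = \mu(h) > 0, \quad d(gx, h^{\pm 1} x) < \mu(g) + \mu(h),
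\end{equation}
where the last inequality holds for both signs.
Then finding node-disjoint cycles of maximum total $\mu$ is NP-hard,
even when all labels lie in $\{1,g^{\pm 1},h^{\pm 1}\}$.
\end{Prop}
\begin{proof}
Consider an undirected graph with disjoint node sets $S_1,T_1,S_2,T_2$, where $|S_k| = |T_k|$.
It is NP-complete to decide whether there are node-disjoint paths linking all of $S_1$ to $T_1$ and all of $S_2$ to $T_2$.
This follows from the hardness of undirected integral two-commodity flow with unit capacities~\cite{EIS},
by attaching pendant edges to the terminals and passing to the line graph.

Give all edges the label $1$.
Add a perfect matching from $T_1$ to $S_1$ labeled $g$, and one from $T_2$ to $S_2$ labeled $h$,
subdividing old edges if necessary to keep the graph simple.
If a cycle reads the nontrivial labels $\gamma_1,\ldots,\gamma_l$, then its weight is at most $\sum_k \mu(\gamma_k)$ by the triangle inequality.
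This bound is strict if two cyclically consecutive labels $\gamma,\gamma'$ satisfy
$d(\gamma^{-1}x,\gamma' x) < \mu(\gamma) + \mu(\gamma')$.
By (\ref{eqn:cross}), that holds for the pairs $(\gamma,\gamma^{-1})$, $(h^{\pm 1},g)$, and $(g^{-1},h^{\pm 1})$.

Every nonconstant cyclic word contains one of these pairs.
Indeed, if it has no pair $(\gamma,\gamma^{-1})$, then it has a maximal block of $g$'s or of $g^{-1}$'s,
bordered by letters $h^{\pm 1}$ on both sides.
For a constant word, the bound holds with equality.
Hence the optimum is $|S_1|\mu(g) + |S_2|\mu(h)$ exactly when some packing uses all the new edges and all its words are constant.
Deleting the new edges from such a packing gives the required paths, and conversely these paths close up to such a packing.
\end{proof}

For $\ZZ^2$ with the $l_1$-metric, (\ref{eqn:cross}) holds with $x = 0$, $g = (1,1)$, and $h = (1,-1)$.
So Corollary~\ref{cor:free} does not extend to two commuting generators, unless ${\rm P} = {\rm NP}$.

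\paragraph{Proof of Theorem~\ref{thm:surface}.}
The lifts of the members of $\varLambda$ form a locally finite family of lines in the hyperbolic plane.
Let $X$ be the complement of their union, and let $d(x,y)$ be the number of lifts separating $x$ from $y$.
For a nontrivial $g \in \pi_1(\varSigma)$, the number $\mu(g)$ counts the lifts crossing one period of the axis of $g$.
Closed geodesics cross minimally in their homotopy classes (see~\cite[Chapter 1]{FarbMargalit}),
so $\mu(C) = i(C,\varLambda)$ for every cycle $C$.

Suppose that $\varLambda$ is simple.
Then the lifts are disjoint, and the components of $X$ are the vertices of a tree whose edges are the lifts and whose metric is $d$.
The number $M$ is at most linear in the length of the labels.
By Theorem~\ref{thm:main}, it remains to implement the length oracle.
Fix $x \in X$.
For each $\lambda \in \varLambda$, fix a lift $\tilde\lambda$ and a generator $z_\lambda$ of its stabilizer.
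For each generator $s$ of $\pi_1(\varSigma)$ and its inverse, list the lifts separating $x$ from $sx$ in the form $u\tilde\lambda$.
These data do not depend on the input.
For a word $g$ of length $l$, translating the lists by the prefixes of $g$ gives $O(l)$ lifts.
Those separating $x$ from $gx$ are the ones that occur an odd number of times.
We have $u\tilde\lambda = u'\tilde\lambda$ if and only if $u^{-1}u' = z_\lambda^k$ for some $k$,
and comparing hyperbolic displacements gives $|k| = O(l)$.
Each such equation is decided in polynomial time by Dehn's algorithm.

Suppose that $\varLambda$ is not simple.
Then two lifts $\lambda_1,\lambda_2$ cross.
They divide the plane into quadrants $Q_1,Q_2,Q_3,Q_4$, in cyclic order.
The endpoint pairs of the axes of $\pi_1(\varSigma)$ are dense among pairs of ideal points, and those of the lifts are discrete.
So there are $g,h$ whose axes are not lifts,
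such that the axis of $g$ has its ends in the open ideal arcs of $Q_1$ and $Q_3$,
and the axis of $h$ has its ends in those of $Q_2$ and $Q_4$.
The two axes meet at a point $x_0$.

Choose $x \in X$ so near $x_0$ that every lift meeting $[x_0,x]$ passes through $x_0$.
For any lift, the points $g^k x$ and $g^k x_0$ lie on the same side, unless the lift crosses the axis of $g$ at $g^k x_0$.
Hence the sequence $(g^k x)_{k \in \ZZ}$ changes sides at most once.
It follows that $d(x,g^k x) = |k| d(x,gx) = \mu(g^k)$ for all $k$, and the same holds for $h$.

By symmetry we may assume $x \in Q_1$.
Replacing $g$ and $h$ by suitable powers, we get $gx \in Q_3$, $hx \in Q_2$, and $h^{-1}x \in Q_4$.
Then one of $\lambda_1,\lambda_2$ separates $x$ from both $gx$ and $hx$,
and the other separates $x$ from both $gx$ and $h^{-1}x$.
Thus $\mu(g),\mu(h) > 0$ and $d(gx,h^{\pm 1}x) \leq \mu(g) + \mu(h) - 2$.
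Proposition~\ref{prop:hard} completes the proof.
\hfill $\Box$

\end{document}
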